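# When Does Inward Pointing Imply Normality? A Classification of Convex, Concave and Conical Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems for Lipschitz differential inclusions with a state constraint, a left end-point constraint and a Lagrangian that is measurable in time. We ask for which constraint sets the classical inward pointing condition yields the generalized Euler-Lagrange condition in normal form, whatever the dynamics and the cost. For interior initial states, we settle this question for sets that are locally $C^1$-diffeomorphic to the epigraph of a convex, concave or positively homogeneous Lipschitz function. Normality is guaranteed if and only if every tangent cone is convex or is the union of two half-spaces. The same condition characterizes linear $W^{1,1}$ distance estimates. In particular, in dimension at least three, a compact connected Lipschitz polyhedron guarantees normality if and only if it is convex. For minimizers that start at a convex corner, we give a criterion in terms of extreme rays of the normal cone. When both constraint sets are convex and the state constraint has interior points, normality is guaranteed if and only if some admissible initial state is not a corner.

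**Keywords:** Optimal control, state constraints, normality, differential inclusions, distance estimates

## 1. Introduction

This paper concerns the problem

$$(P)\begin{cases}\text{Minimize } J(x):=g(x(S),x(T))+\int_S^T L(t,x(t),\dot x(t))\,dt\\ \quad\text{over } x\in W^{1,1}([S,T];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[S,T],\\ x(t)\in A\ \text{ for all } t\in[S,T],\\ x(S)\in E_0,\end{cases}$$

where $A$ and $E_0$ are closed subsets of $\mathbb R^n$, $n\ge2$. We write $E:=E_0\cap A$. Solutions of the differential inclusion are *$F$-trajectories*, and those that satisfy the last two constraints are *feasible*. A *$W^{1,1}$ local minimizer* is a feasible trajectory that minimizes $J$ among the feasible trajectories in a $W^{1,1}$ neighborhood of itself.

Necessary conditions for $(P)$ involve the cost only when they hold in normal form, that is, with a non-zero cost multiplier. The classical hypothesis used to secure this is the inward pointing condition: at boundary points of $A$, some convexified velocity lies in the interior of the Clarke tangent cone. Following Rampazzo and Vinter [14], one deduces normality from an estimate of the distance of a trajectory to the feasible ones that is linear in the constraint violation. For autonomous $F$, the inward pointing condition gives such estimates in the supremum norm for arbitrary closed sets [4]. When $L$ depends on the velocity and is only measurable in time, the method requires an estimate in $W^{1,1}$, and then the shape of $A$ matters.

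Bettiol, Bressan and Vinter [1] showed that linear $W^{1,1}$ estimates can fail for trajectories that start at the vertex of a convex wedge. For compact convex sets the sharp modulus is $\varepsilon|\log\varepsilon|$ [7], and linearity is recovered when the initial state is away from the corners or is free [2]. Building on this, Bettiol, Khalil and Vinter [5] proved normality for convex $A$ and autonomous $F$ in two cases: $A$ is smooth near the initial state, or the Clarke tangent cone to $E$ at that state has interior points. Normality criteria for non-convex $A$ are given in [3], [9] and [10], under further conditions on the set or on the velocities available along the minimizer. The case of unrestricted velocities is treated in [12].

These are all sufficient conditions. They leave open how much of the convexity assumed in [5] is needed, and what exactly must be asked of $E_0$. We answer the first question for a class of sets that includes convex sets, exteriors of convex obstacles and curvilinear Lipschitz polyhedra. Within this class, the only corners that are always compatible with normality are convex corners and re-entrant edges. At these corners normality holds even for dynamics that are measurable in time. Every other corner carries a minimizer that has no normal multiplier, although it starts in the interior of $A$ and the dynamics are $\dot x=Bu$, $u\in[-1,1]^n$, with $B$ invertible. For the second question, we replace the two alternatives of [5] by a single weaker condition. It is necessary and sufficient at polyhedral corners when $E$ is regular, and it gives a complete answer when $A$ and $E_0$ are convex.

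Three ingredients come from earlier work. The treatment of convex corners after the initial time (Lemma 5.4) adapts the convex combinations used in [7] and [2]. The use of Ekeland's principle to obtain distance estimates from multiplier rules goes back to [11]. Trajectories that touch the boundary at infinitely many scales appear in [1]. The main new ingredients are a rigidity property of Lipschitz cones (Lemma 4.1), a construction that turns such trajectories into minimizers without normal multipliers (Proposition 4.2), and the estimates at initial corners and re-entrant edges (Lemmas 5.2 and 5.3).

**Notation.** $\mathbb B$ is the closed unit ball, $d_Y$ is the distance to $Y$, $Y^*$ is the polar cone of $Y$, and $a^+=\max\{a,0\}$. For a closed set $Y$, we write $T_Y$ and $T^C_Y$ for the contingent and Clarke tangent cones, and $\hat N_Y$ and $N_Y$ for the Fréchet and limiting normal cones. The proximal, limiting and Clarke subdifferentials are $\partial^P$, $\partial$ and $\partial^C$. For these notions see [8], [16] and [18]; the last also contains Ekeland's principle, Filippov's existence theorem and the relaxation theorem. We use the norm
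$$\|x\|:=|x(a)|+\int_a^b|\dot x(t)|\,dt$$
on $W^{1,1}([a,b];\mathbb R^n)$. It dominates the supremum norm $\|x\|_\infty$.

## 2. Main results

The following hypotheses are in force throughout.

**(H1)** $F$ has non-empty compact values contained in $M\mathbb B$. It is measurable in $t$, and Lipschitz in $x$ with a constant $k_F$ independent of $t$.

**(H2)** $g$ is locally Lipschitz. $L(\cdot,x,v)$ is integrable for each $(x,v)$, and $L(t,\cdot,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$.

The inward pointing condition along a feasible trajectory $\bar x$ reads as follows.

**(H3)** For each $s$ with $z:=\bar x(s)\in\partial A$ there is $\delta>0$ such that, for a.e. $t\in[S,T]$ near $s$, some $v\in\operatorname{co}F(t,z)$ satisfies $v+\delta\mathbb B\subset T_A^C(z)$.

For autonomous $F$ this is the classical condition $\operatorname{co}F(z)\cap\operatorname{int}T^C_A(z)\neq\emptyset$.

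We call $\bar x$ *normal* if it satisfies the conclusions of [5, Theorem 2.1]. That is, there are $p\in W^{1,1}$, a finite Borel measure $\mu\ge0$ and a bounded Borel function $\gamma$, with $\gamma(t)\in T_A^C(\bar x(t))^*$ $\mu$-a.e., such that $q(t):=p(t)+\int_{[S,t]}\gamma\,d\mu$ satisfies

$$\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))+N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\ \text{ a.e.},\tag{1}$$

$$(p(S),-q(T))\in\partial g(\bar x(S),\bar x(T))+N_E(\bar x(S))\times\{0\},\tag{2}$$

$$\dot{\bar x}(t)\ \text{ maximizes }\ v\mapsto q(t)\cdot v-L(t,\bar x(t),v)\ \text{ over }F(t,\bar x(t))\ \text{ a.e.}\tag{3}$$

Put $\rho(x):=\max_{t\in[S,T]}d_A(x(t))$. We say that the *linear estimate holds at $\bar x$* if there are $K,\theta>0$ with the following property. For every $F$-trajectory $\hat x$ with $\hat x(S)\in E$ and $\|\hat x-\bar x\|_\infty\le\theta$, some feasible trajectory $x$ satisfies
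$$\|x-\hat x\|\le K\rho(\hat x).$$

The set $A$ is *wedged* at $z\in\partial A$ if $\operatorname{int}T_A^C(z)\ne\emptyset$. By [15], this means that near $z$, in suitable affine coordinates, $A$ is the epigraph of a Lipschitz function.

We call $A$ *standard* if, for each $z\in\partial A$, some local $C^1$ diffeomorphism sending $z$ to $0$ maps $A$ locally onto the epigraph of a Lipschitz function $\varphi:\mathbb R^{n-1}\to\mathbb R$ that is convex, concave or positively homogeneous. Examples are closed convex sets with interior points, the complements of their interiors, wedged polyhedra (finite unions of convex polyhedra), and the images of all these under $C^1$ diffeomorphisms.

**Theorem 2.1.** *For a standard set $A$ the following are equivalent.*

*(a) For every $z\in\partial A$, the cone $T_A(z)$ is convex or is the union of two closed half-spaces.*

*(b) For all $[S,T]$, $F$ and $E_0$, the linear estimate holds at every feasible trajectory that starts in $\operatorname{int}A$ and satisfies (H3).*

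*(c) For all $[S,T]$, $F$, $E_0$, $g$ and $L$, every $W^{1,1}$ local minimizer that starts in $\operatorname{int}A$ and satisfies (H3) is normal.*

*(d) Every global minimizer is normal whenever $F\equiv B[-1,1]^n$ with $B$ an invertible matrix, $E_0$ is a single point of $\operatorname{int}A$, $g$ is convex, and $L=L(t,v)$ is convex in $v$.*

Each direction of this equivalence holds for a larger class of sets. Suppose that near $z\in\partial A$ we have
$$A=\{h\le0\},\qquad h=\psi\circ\Phi,\qquad 0\notin G:=D\Phi(z)^{\top}\partial^C\psi(\Phi(z)),\tag{4}$$
where $\Phi$ is a $C^1$ map into some $\mathbb R^l$ and $\psi:\mathbb R^l\to\mathbb R$ is Lipschitz. We say that $A$ is of *convex type* at $z$ if $\psi$ can be taken convex. It is of *edge type* at $z$ if $\psi$ can be taken concave with $G$ a segment or a point. A finite system of $C^1$ inequalities with positively independent active gradients is of convex type. The union of two $C^1$ domains with transversal boundaries is of edge type.

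**Theorem 2.2.** *Let $\bar x$ be a $W^{1,1}$ local minimizer for $(P)$, and put $x_0=\bar x(S)$. Assume (H3) and the following.*

**(H4)** *At each point of $\partial A$ visited by $\bar x$, the set $A$ is of convex type or of edge type.*

**(H5)** *Either $x_0\in\operatorname{int}A$, or $A$ is of edge type at $x_0$, or no vector in $N_A(x_0)\cap(-N_E(x_0))$ is the sum of two linearly independent vectors of $N_A(x_0)$.*

*Then $\bar x$ is normal.*

At a point of convex type, the last alternative in (H5) says that $-N_E(x_0)$ meets $N_A(x_0)$ only along extreme rays of $N_A(x_0)$.

For the converse we use a form of Mifflin's semismoothness [13]. We call $A$ *semismooth* at $z\in\partial A$ if it is wedged at $z$, the sets $(A-z)/r$ converge to $T_A(z)$ in the sense of Kuratowski as $r\downarrow0$, and
$$\xi\cdot(x-z)=o(|x-z|)\quad\text{as }x\to z\text{ in }A,\ \text{ uniformly for unit vectors }\xi\in N_A(x).$$
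Standard sets are semismooth (see Section 4), and so are wedged subanalytic sets [6].

**Theorem 2.3.** *Let $A$ be semismooth at $z$, and suppose that $T_A(z)$ is neither convex nor the union of two closed half-spaces. Then some problem $(P)$ with data as in Theorem 2.1(d) has a unique global minimizer $\bar x$ with these properties: $\bar x$ passes through $z$, it satisfies (H3), and no function $q$ of bounded variation satisfies (3). In particular, $\bar x$ is not normal.*

**Theorem 2.4.** *Let $A$ be semismooth at $z\in E\cap\partial A$, with $T_A(z)$ convex. Suppose that a non-zero $\xi\in-\hat N_E(z)$ can be written as $\xi_1+\dots+\xi_I$, where each $\xi_i$ generates an exposed ray of $T_A(z)^*$ and is not a multiple of $\xi$. Then, for some $[S,T]$ and some $F$, $g$, $L$ as in Theorem 2.1(d), problem $(P)$ has a $W^{1,1}$ local minimizer that starts at $z$, satisfies (H3) and is not normal.*

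**Corollary 2.5.**

*(i) Let $A$ be a compact connected wedged polyhedron. If $n\ge3$, properties (a)–(d) hold if and only if $A$ is convex. If $n=2$, they always hold.*

*(ii) Let $A=\mathbb R^n\setminus\operatorname{int}O$, where $O$ is closed and convex with interior points. Then (a)–(d) hold if and only if $\dim N_O(z)\le2$ for all $z\in\partial O$. In that case every $W^{1,1}$ local minimizer satisfying (H3) is normal, wherever it starts.*

*(iii) Let $A$ and $E_0$ be convex, with $\operatorname{int}A\neq\emptyset$ and $E\ne\emptyset$. Then the $W^{1,1}$ local minimizers satisfying (H3) are normal for all $[S,T]$, $F$, $g$ and $L$ if and only if $\dim N_A(z)\le1$ for some $z\in E$.*

These results are proved in Sections 3 and 4, on the basis of a distance estimate that is established in Section 5.

**Remark 2.6.** (a) Theorem 2.2 contains [5, Theorem 2.1]. If $A$ is smooth near $x_0$, then $N_A(x_0)$ is at most a ray. If $A$ is convex and $\operatorname{int}T^C_E(x_0)\neq\emptyset$, then $N_A(x_0)\cap(-N_E(x_0))=\{0\}$. Hypotheses imposed only in a tube about $\bar x$, as in [5], reduce to (H1) and (H2) on multiplying the data by a Lipschitz cut-off function.

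(b) Let $A$ be standard with property (a), let $T_A(z)$ be polyhedral, and suppose $N_E(z)=\hat N_E(z)$. Then (H5), with $x_0=z$, is necessary and sufficient for the normality of all $W^{1,1}$ local minimizers that start at $z$ and satisfy (H3). Indeed, extreme rays of a convex polyhedral cone are exposed, so Theorem 2.4 applies when (H5) fails.

(c) The negative results assert that *some* dynamics and cost destroy normality. The Lagrangians used oscillate in time, and the minimizers saturate a velocity bound. For semismooth sets that are not standard, we prove that (a) is necessary, but we do not claim that it is sufficient.

## 3. $W^{1,1}$-linear estimates

**Theorem 3.1.** *The linear estimate holds at every feasible trajectory $\bar x$ that satisfies (H3), (H4) and (H5).*

The proof is given in Section 5. Both that proof and the passage to normality use the following known multiplier rule.

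**Proposition 3.2.** *Let $h$ be locally Lipschitz, let $K_0>0$, and let $E$ be any closed set. Suppose that $\bar x$ is a $W^{1,1}$ local minimizer of $J(x)+K_0\max_th(x(t))$ over all $F$-trajectories with $x(S)\in E$. Then (1)–(3) hold for some $p$, $\mu$ and $\gamma$ such that $\mu$ has total mass $K_0$, $\mu$ is supported where $h(\bar x(\cdot))$ attains its maximum, and $\gamma(t)\in\partial^Ch(\bar x(t))$ $\mu$-a.e.*

*Proof.* As in [5, Section 4], add two scalar states, with $\dot y=0$ and $y(S)$ free, and with $\dot w\ge L(t,x,\dot x)$ and $w(S)=0$. Apply [18, Theorem 10.3.1] to the minimization of $g+w(T)+K_0y(T)$ under the state constraint $h(x)-y\le0$. If $\lambda$ is the cost multiplier, the costate of $w$ equals $-\lambda$, and the conditions on the costate of $y$ show that $\mu$ has mass $\lambda K_0$. If $\lambda=0$, then $\mu=0$ and the terminal costate vanishes. Gronwall's inequality then makes all multipliers zero, which is excluded. So we may take $\lambda=1$, and the sum rule gives (1)–(3). □

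**Corollary 3.3.** *If the linear estimate holds at a $W^{1,1}$ local minimizer $\bar x$ for $(P)$, then $\bar x$ is normal.*

*Proof.* On $F$-trajectories near $\bar x$, the functional $J$ is Lipschitz in $W^{1,1}$, with constant $K_J>0$ say. Let $\hat x$ be such a trajectory with $\hat x(S)\in E$. Since $\rho(\hat x)\le\|\hat x-\bar x\|$, the feasible trajectory $x$ given by the estimate is also near $\bar x$. Hence
$$J(\bar x)\le J(x)\le J(\hat x)+K_JK\rho(\hat x).$$
Now apply Proposition 3.2 with $h=d_A$, and recall that $\partial^Cd_A(z)\subset T^C_A(z)^*$ for $z\in A$. □

Theorem 2.2 follows from Theorem 3.1 and Corollary 3.3.

## 4. Proofs of Theorems 2.1, 2.3 and 2.4

Put $d=n-1$, and let $f:\mathbb R^d\to\mathbb R$ be Lipschitz and positively homogeneous. The set $\partial^Pf(a)$ is unchanged when $a$ is multiplied by a positive number. Every gradient or proximal subgradient $\zeta$ of $f$ at $a$ satisfies Euler's identity $\zeta\cdot a=f(a)$.

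For $\kappa\in\{1,-1\}$, a *balanced family of sign $\kappa$* for $f$ is a non-empty finite family $(a_i,\zeta_i,c_i)$, $i=1,\dots,I$, such that
$$f(a_i)=\kappa,\qquad\zeta_i\in\partial^Pf(a_i),\qquad c_i>0,\qquad\sum_ic_i\zeta_i=0.$$
By Euler's identity, no $\zeta_i$ is zero.

**Lemma 4.1.** *Suppose that $f$ is neither convex nor the minimum of two linear functions. After a suitable linear function is subtracted from $f$, one of the following holds.*

*$(+)$ $f$ has a balanced family of sign $1$ and takes a negative value.*

*$(-)$ $f$ has a balanced family of sign $-1$ and $\{f<-1\}$ is connected.*

*Proof.* **Case 1: $f$ is not concave.** We identify vectors with linear functions. If every gradient of $f$ were a minorant of $f$, Euler's identity would make $f$ the supremum of its gradients, hence convex. Likewise, not every gradient is a majorant. Moreover $f$ cannot have both a linear minorant and a linear majorant, since it is not linear. So there is a point of differentiability $a_1$, with gradient $\zeta_1$, such that $f-\zeta_1$ takes both signs.

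We claim that there is a point of differentiability $a_2$, with gradient $\zeta_2$, such that $f(a_2)>\zeta_1\cdot a_2$ and $(\zeta_2-\zeta_1)\cdot a_1<0$. If not, the Lipschitz function $u=(f-\zeta_1)^+$ satisfies $\nabla u\cdot a_1\ge0$ almost everywhere, so it is non-decreasing in the direction $a_1$. Since $u(a_1+w)=o(|w|)$, we obtain for every $y$
$$u(y)\le u(y+ta_1)=t\,u(a_1+y/t)\to0\quad\text{as }t\to\infty.$$
Thus $u\equiv0$, which contradicts the choice of $a_1$.

We therefore have, for some $b$,
$$(\zeta_1-\zeta_2)\cdot a_1>0,\qquad(\zeta_2-\zeta_1)\cdot a_2>0,\qquad f(b)<\zeta_1\cdot b.$$
These inequalities are strict, and each pair $(a_i,\zeta_i)$ is a limit of points in the graph of $\partial^Pf$. So we may assume $\zeta_i\in\partial^Pf(a_i)$. Put $\zeta_0=(1-\lambda)\zeta_1+\lambda\zeta_2$, with $\lambda\in(0,1)$ so small that $f(b)<\zeta_0\cdot b$. Euler's identity shows that $f-\zeta_0$ is positive at $a_1$ and at $a_2$. Also $(1-\lambda)(\zeta_1-\zeta_0)+\lambda(\zeta_2-\zeta_0)=0$. After rescaling the $a_i$, this is $(+)$ for $f-\zeta_0$.

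**Case 2: $f$ is concave.** Then $f(y)=\min_{\zeta\in D}\zeta\cdot y$ for a compact convex set $D$, and $\dim D\ge2$ by hypothesis. Subtract a linear function so that $0$ is in the relative interior of $D$. Then $\{f<0\}$ is the complement of the subspace $D^\perp$, which has codimension at least two, so it is connected. Its image under $y\mapsto(1+1/|f(y)|)y$ is $\{f<-1\}$, which is therefore connected.

Proximal subgradients exist on a dense set and, by concavity, they are gradients. By Euler's identity their closed convex hull is $D$. Hence the relative interior point $0$ is a convex combination of finitely many $\zeta_i\in\partial^Pf(a_i)$. Since $f$ is not differentiable at points of $D^\perp$, we have $f(a_i)<0$. Rescaling the $a_i$ gives $(-)$. □

The next result builds an arc that touches the boundary infinitely often, running repeatedly through a balanced family. We consider a Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$ such that
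$$\frac{\varphi(\lambda y)}{\lambda}\to f(y)\ \text{ locally uniformly as }\lambda\downarrow0,\qquad\nabla\varphi(y)\cdot y-\varphi(y)=o(|y|),\tag{5}$$
where the second relation holds as $y\to0$ through points of differentiability. Differentiating $\varphi(\theta y)/\theta$ along almost every ray, and then using continuity, we obtain
$$|\varphi(\theta y)-\theta\varphi(y)|\le o(|y|)\,|\theta-1|\quad\text{uniformly for }\theta\in[\tfrac12,\tfrac32].\tag{6}$$

**Proposition 4.2.** *Assume (5). Suppose that $f$ has a balanced family of sign $\kappa$ and that $\{f<\kappa\}$ is connected. Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing with $\omega(0+)=0$. Then there is $R>0$ such that, for every sufficiently small $r_*>0$, there exist a Lipschitz function $\bar y$ and a bounded measurable function $\sigma$, from $[0,r_*]$ to $\mathbb R^d$, with the following properties.*

*(i) $\bar y(0)=0$, $|\bar y'|\le R$ a.e., and $\varphi(\bar y(r))\le\kappa r$ for all $r$, with strict inequality at $r_*$.*

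*(ii) $\sigma$ does not agree almost everywhere with a function of bounded variation.*

*(iii) Let $y$ be Lipschitz, let $\epsilon\ge|y(0)|$, and suppose that $\varphi(y(r))\le\kappa r+\epsilon\,\omega(\epsilon)$ on $[0,r_*]$. Then $e=y-\bar y$ satisfies*
$$\int_0^{r_*}\sigma\cdot e'\,dr\le\frac12\Big(\epsilon+\int_0^{r_*}|e'|^2dr\Big).$$

*Proof.* **Step 1. Contact points.** The $2I$ points $\frac43(1-\frac\kappa2)a_i$ and $\frac45(1-\frac\kappa2)a_i$ lie in the open connected set $U=\{f<\kappa\}$. Join each of them to a fixed point $b_0\in U$ by a polygonal path in $U$. Choose $\epsilon_0>0$ so that the closed $2\epsilon_0$-neighborhood $Z$ of these paths is contained in $U$.

Since $f$ is Lipschitz, there is $\Gamma>1$ such that, for all $i$ and $y$,
$$f(y)\ge f(a_i)+\zeta_i\cdot(y-a_i)-(\Gamma-1)|y-a_i|^2.$$
Fix $i$, and let $b$ minimize $y\mapsto\varphi(\lambda y)/\lambda-\zeta_i\cdot y+\Gamma|y-a_i|^2$. Then $b\to a_i$ as $\lambda\downarrow0$, because these minimizers are bounded and $a_i$ is the unique minimizer of the limit function. With $Y=\lambda b$ and $\zeta=\zeta_i-2\Gamma(b-a_i)$, minimality reads
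$$\varphi(y)\ge\varphi(Y)+\zeta\cdot(y-Y)-\Gamma|y-Y|^2/\lambda\quad\text{for all }y.$$
Moreover $\kappa\varphi(Y)/\lambda\to1$.

For $j=1,2,\dots$, let $i(j)\equiv j$ modulo $I$. Apply the above with $i=i(j)$, taking $\lambda$ small enough at each stage. We obtain $r_j>0$, $Y_j$ and $\zeta^j$ such that
$$r_1\le r_*/2,\quad r_{j+1}\le r_j/4,\quad\omega(r_j)\le1/j,\quad|Y_j/r_j-a_{i(j)}|+|\zeta^j-\zeta_{i(j)}|\le2^{-j}\epsilon_0,$$
$$\varphi(Y_j)=\kappa r_j,\qquad\varphi(y)\ge\kappa r_j+\zeta^j\cdot(y-Y_j)-2\Gamma|y-Y_j|^2/r_j\ \text{ for all }y.\tag{7}$$

**Step 2. The arc.** The intervals $(r_j/2,2r_j)$ are disjoint. Outside them put $\bar y(r)=rb_0$. On $[\frac34r_j,\frac54r_j]$ put
$$\bar y(r)=(1-2\kappa u)Y_j,\qquad u=|r/r_j-1|.$$
If $r_*$ is small, (6) gives $\varphi(\bar y(r))\le\kappa r_j-ur_j\le\kappa r$ on this interval.

At the two ends of this interval, $\bar y(r)/r$ is within $2\epsilon_0$ of one of the $2I$ points of Step 1. On $[\frac12r_j,\frac34r_j]$ and on $[\frac54r_j,2r_j]$, let $\bar y(r)/r$ move at constant speed between $b_0$ and the required end value, along the corresponding polygonal path extended by a short segment. On these intervals $\bar y(r)/r\in Z$. Since $\max_Zf<\kappa$, it follows from (5) that $\varphi(rw)<\kappa r$ for $w\in Z$ and $0<r\le r_*$, if $r_*$ is small. The speed of $\bar y$ is bounded independently of $j$ and $r_*$. This proves (i).

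**Step 3. The function $\sigma$.** Put $\sigma_0=0$ and $\sigma_j=\sum_{l\le j}c_{i(l)}\zeta^l$. These vectors are bounded, because the family is balanced and the errors $|\zeta^l-\zeta_{i(l)}|$ are summable. Let $\sigma=\sigma_j$ on $(r_{j+1},r_j]$, and $\sigma=0$ elsewhere. Its jumps do not tend to zero, which proves (ii).

In proving (iii) we may assume $\epsilon>0$, since the case $\epsilon=0$ follows in the limit. Write
$$e_j=e(r_j),\qquad V(r)=\int_0^r|e'|,\qquad Q=\int_0^{r_*}|e'|^2,$$
and let $N$ be the least index with $r_N\le\epsilon$. Summation by parts gives
$$\int_0^{r_*}\sigma\cdot e'=\sum_{j<N}c_{i(j)}\,\zeta^j\cdot e_j-\sigma_{N-1}\cdot e_N+\int_0^{r_N}\sigma\cdot e'.\tag{8}$$
We have $|e_j|\le\epsilon+V(r_j)$ and $V(r_N)\le\sqrt{\epsilon Q}$. So the last two terms in (8) are at most a constant times $\epsilon+Q$. By (7),
$$\zeta^j\cdot e_j\le\epsilon\,\omega(\epsilon)+4\Gamma\big(\epsilon^2+V(r_j)^2\big)/r_j.$$
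Since $r_j>\epsilon$ for $j<N$, we have $(N-1)\omega(\epsilon)\le1$ and $\sum_{j<N}\epsilon^2/r_j\le2\epsilon$. Finally, Hardy's inequality gives
$$\sum_j\frac{V(r_j)^2}{r_j}\le2\sum_j\int_{r_j}^{2r_j}\frac{V(r)^2}{r^2}\,dr\le8Q.$$
Hence (8) is at most $C(\epsilon+Q)$, with $C$ independent of $y$ and $\epsilon$. Replacing $\sigma$ by $\sigma/(2C)$ proves (iii). □

**Proof of Theorem 2.3.** The statement is invariant under affine changes of coordinates. So we write $x=(y,x_n)$ and assume that $z=0$ and that, near $0$, the set $A$ is the epigraph of a Lipschitz function $\varphi$. Semismoothness gives (5), where $f$ is the function whose epigraph is $T_A(0)$. A shear $(y,x_n)\mapsto(y,x_n-\zeta_0\cdot y)$ subtracts the same linear function from $\varphi$ and $f$, and it preserves (5). We may thus assume $(+)$ or $(-)$ of Lemma 4.1, with the corresponding sign $\kappa$. The set $\{f<1\}$ is star-shaped, so Proposition 4.2 applies in both cases. We use it with $\omega=0$.

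In case $(+)$, fix $b$ with $f(b)<-1$, and enlarge $R$ so that $R\ge|b|$. In both cases put
$$F=[-R-1,R+1]^d\times[-1,1].$$
On the interval $I_\kappa=\{t:0\le\kappa t\le r_*\}$ define
$$\bar x(t)=(\bar y(\kappa t),t),\qquad L_0(t,v)=|v-\dot{\bar x}(t)|^2-(\kappa\sigma(\kappa t),0)\cdot(v-\dot{\bar x}(t)).$$
The remaining data are as follows.

- In case $(-)$, take $[S,T]=[-r_*,0]$, $L=L_0$ and $g=|x(T)|$.
- In case $(+)$, take $[S,T]=[-r_*,r_*]$ and $g=0$. For $t\ge0$ put $L=L_0$. For $t<0$ put $\bar x(t)=(-tb,t)$ and $L(t,v)=|v-\dot{\bar x}(t)|$.

Let $E_0=\{\bar x(S)\}$. For small $r_*$, the arc $\bar x$ is feasible, it starts in $\operatorname{int}A$, and every $F$-trajectory from $\bar x(S)$ stays in the region where $A$ is the epigraph of $\varphi$. Hypothesis (H3) holds because $0\in\operatorname{int}F$.

Let $x=(y,x_n)$ be feasible. Since $x_n(S)=S$ and $\dot x_n\le1$, we have $\varphi(y(t))\le x_n(t)\le t$. Apply Proposition 4.2(iii) to $r\mapsto y(\kappa r)$, with $\epsilon=|x(0)|$. This gives
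$$\int_{I_\kappa}L_0(t,\dot x)\,dt\ge\frac12\int_{I_\kappa}|\dot x-\dot{\bar x}|^2dt-\frac12|x(0)|.\tag{9}$$
In both cases the rest of the cost is at least $|x(0)|$. Hence $J(x)\ge0=J(\bar x)$, with equality only for $x=\bar x$.

Suppose that $q$ satisfies (3). The first $d$ components of $\dot{\bar x}(t)$ lie in the interior of $[-R-1,R+1]^d$. So the first $d$ components of $q(t)$ equal $-\kappa\sigma(\kappa t)$ for a.e. $t\in I_\kappa$. By Proposition 4.2(ii), $q$ is not of bounded variation. □

**Proof of Theorem 2.4.** Use coordinates as above. Now $f$ is the support function of a compact convex set $D$, and $T_A(0)^*$ is the cone generated by $D\times\{-1\}$. After a shear and a rescaling of $\xi$, we have $\xi=(0,-1)$, so that $0\in D$. Then $\xi_i=c_i(\zeta_i,-1)$, where $c_i>0$, $\sum c_i\zeta_i=0$, and each $\zeta_i$ is a non-zero exposed point of $D$. If $a_i$ exposes $\zeta_i$, then $\zeta_i\in\partial^Pf(a_i)$ and $f(a_i)=\zeta_i\cdot a_i>0$. Rescaling the $a_i$ gives a balanced family of sign $1$.

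Since $(0,1)\in\hat N_E(0)$, there is $\omega$ as in Proposition 4.2 such that $x_n\le|x|\,\omega(|x|)$ on $E$. Apply that proposition with this $\omega$ and $\kappa=1$. Take $[S,T]=[0,r_*]$ and $g=|x(S)|$, with $F$, $\bar x$ and $L=L_0$ as before. A feasible trajectory near $\bar x$ satisfies
$$\varphi(y(t))\le x_n(t)\le t+\epsilon\,\omega(\epsilon),\qquad\epsilon=|x(0)|.$$
So (9) holds, and $\bar x$ is a local minimizer. As before, it satisfies (H3), and (3) has no solution of bounded variation. □

**Proof of Theorem 2.1.** Let $z\in\partial A$, and let $\Phi$ and $\varphi$ be the diffeomorphism and the function in the definition of a standard set. The directional derivative $f=\varphi'(0;\cdot)$ exists, and its epigraph is $D\Phi(z)T_A(z)$.

(a)⇒(b). Representation (4) holds with $\psi(y,x_n)=\varphi(y)-x_n$. By (a), $f$ is convex or is the minimum of two linear functions. If $\varphi$ is convex, $A$ is of convex type at $z$. If $\varphi$ is concave, then $f(y)=\min\{\zeta\cdot y:\zeta\in\partial^C\varphi(0)\}$. Thus $\partial^C\varphi(0)$ is a segment or a point, and $A$ is of edge type. If $\varphi$ is positively homogeneous, then $\varphi=f$ falls under one of these two cases. Theorem 3.1 now gives (b).

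(b)⇒(c) is Corollary 3.3.

(c)⇒(d). Standard sets are wedged, so (H3) is automatic when $0\in\operatorname{int}F$.

(d)⇒(a). By Theorem 2.3, it suffices to check that $A$ is semismooth at $z$. This property is invariant under $C^1$ diffeomorphisms, so we need only show that $\zeta\cdot y-\varphi(y)=o(|y|)$ for $\zeta\in\partial\varphi(y)$. For homogeneous $\varphi$ this follows from Euler's identity. For convex or concave $\varphi$, the number $\zeta\cdot y$ lies between $\varphi(y)$ and $\varphi(2y)-\varphi(y)$, and both equal $f(y)+o(|y|)$. □

**Proof of Corollary 2.5.** (i) Convex sets satisfy (a). Conversely, assume (a) and $n\ge3$. Near each $z\in A$, the polyhedron coincides with $z+T_A(z)$. Hence the set $Z$ of points with non-convex tangent cone is compact. By (a), each point of $Z$ lies on a re-entrant edge of dimension $n-2\ge1$, and so it is the midpoint of a non-trivial segment contained in $Z$. A point of $Z$ farthest from the origin cannot have this property, so $Z$ is empty. Thus $A$ is closed, connected and locally convex, and it is convex by the Tietze–Nakajima theorem [17]. For $n=2$, every positively homogeneous function of one variable is convex or is the minimum of two linear functions.

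(ii) Locally $A$ is the epigraph of a concave function $\varphi$, and $\dim N_O(z)=1+\dim\partial^C\varphi(0)$. So (a) is equivalent to the stated condition. When it holds, every boundary point is of edge type, and Theorem 2.2 applies.

(iii) Put $N_*=\bigcap_{x\in E}N_A(x)$. For each $z\in E$, the set $N_A(z)\cap(-N_E(z))$ consists of the normals at $z$ that are constant on $E$, and so it equals $N_*$. Suppose $\xi\in N_*$ and $\xi=\xi_1+\xi_2$ with $\xi_i\in N_A(z)$. For $x\in E$, the numbers $\xi_i\cdot(x-z)$ are non-positive and have sum zero. Hence $\xi_1,\xi_2\in N_*$. Therefore (H5) holds throughout $E$ as soon as $\dim N_A\le1$ at one point of $E$, and Theorem 2.2 applies.

Otherwise, take $z$ in the relative interior of $E$. Then $N_A(z)=N_*$ is a pointed cone of dimension at least two. Let $\xi$ be in its relative interior. By Straszewicz's theorem [17], applied to a compact base of the cone, $\xi$ is a finite sum of generators of exposed rays. None of these is a multiple of $\xi$, so Theorem 2.4 applies. □

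## 5. Proof of Theorem 3.1

The proof has three steps. We first describe what a failure of the estimate near a boundary point would imply. We then prove three local estimates, and finally we join them along $\bar x$.

**Step 1. The local setting.** Fix $s\in[S,T]$ with $z=\bar x(s)\in\partial A$, and a representation (4) of convex type or of edge type. Modify $\Phi$ away from $z$ so that it is $C^1$ and Lipschitz on $\mathbb R^n$. Let $\Lambda$ exceed the product of the Lipschitz constants of $\psi$ and $\Phi$.

We have $\partial^Ch(x)=D\Phi(x)^\top\partial^C\psi(\Phi(x))\subset G+o(1)\mathbb B$ as $x\to z$. Since $0\notin G$, the function $h$ decreases at a positive rate in some fixed direction near $z$. After enlarging $\Lambda$ we therefore have
$$h^+\le\Lambda d_A\quad\text{and}\quad d_A\le\Lambda h^+\quad\text{near }z.\tag{10}$$
As $x,x'\to z$, and for $\gamma\in\partial^Ch(x)$,
$$\pm\big(h(x')-h(x)-\gamma\cdot(x'-x)\big)\ge-o(1)|x'-x|,\tag{11}$$
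with the sign $+$ for convex type and the sign $-$ for edge type.

For convex type, [8, Theorem 2.4.7] gives $T^C_A(z)=T_A(z)=G^*$, and hence $N_A(z)=\mathbb R_+G$. For edge type we also have $T_A^C(z)=G^*$. Indeed, the closure of the complement of $A$ is locally the set $\{-h\le0\}$, which is of convex type, and its Clarke tangent cone is $-T_A^C(z)$ by [15]. So (H3) provides $\delta>0$ and a measurable selection $v(t)\in\operatorname{co}F(t,z)$ with
$$\gamma\cdot v(t)\le-\delta\quad\text{for all }\gamma\in G\text{ and a.e. }t\text{ near }s.\tag{12}$$

An *$r$-arc* is an $F$-trajectory that is defined on an interval $[a,b]\subset[S,T]\cap[s-r,s+r]$ and takes values in $z+r\mathbb B$.

**Lemma 5.1.** *Let $\tilde h$ be $\Lambda$-Lipschitz, let $E'$ be closed, and let $\beta\in\mathbb R$ and $k\ge1$. Let $\hat x$ be an $F$-trajectory on $[a,b]$ with $\hat x(a)\in E'$ and $\varepsilon:=\max\tilde h(\hat x)-\beta>0$. Suppose that every $F$-trajectory $x$ with $x(a)\in E'$ and $\|x-\hat x\|\le k\varepsilon$ satisfies $\max\tilde h(x)>\beta$.*

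*Then one of these trajectories $x$ admits a probability measure $\mu$, supported where $\tilde h(x(\cdot))$ is maximal, and a selection $\gamma(t)\in\partial^C\tilde h(x(t))$, such that $\Xi(t):=\int_{[t,b]}\gamma\,d\mu$ satisfies*
$$\Xi(t)\cdot(\dot x(t)-w)\le C(b-a+1/k)\quad\text{for all }w\in\operatorname{co}F(t,x(t)),\text{ a.e. }t,\tag{13}$$
$$d_{N_{E'}(x(a))}(-\Xi(a))\le C(b-a+1/k).\tag{14}$$
*The constant $C$ depends only on $M$, $k_F$, $\Lambda$ and $T-S$.*

*Proof.* The $F$-trajectories starting in $E'$ form a complete metric space. Ekeland's principle gives $x$ in this space, with $\|x-\hat x\|\le k\varepsilon$, that minimizes
$$x'\mapsto(\max\tilde h(x')-\beta)^++k^{-1}\|x'-x\|.$$
By assumption $\max\tilde h(x)>\beta$, so the positive part can be dropped near $x$. Proposition 3.2 then gives multipliers with
$$q(b)=0,\qquad p(a)\in N_{E'}(x(a))+k^{-1}\mathbb B,\qquad|\dot p|\le k_F(|q|+1/k),$$
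and $q(t)\cdot(w-\dot x(t))\le2M/k$ for $w\in F(t,x(t))$. Now $q(t)=-\Xi(t)-\int_t^b\dot p$ for a.e. $t$, and $p(a)=-\Xi(a)-\int_a^b\dot p$. Gronwall's inequality bounds $q$, and hence $\dot p$. Both assertions follow. □

We shall apply this lemma to $k^{-2}$-arcs as $k\to\infty$, with $\varepsilon\le\Lambda k^{-2}$, and with $\tilde h$ equal to $h$ or to a smooth approximation of $h$. We omit the index $k$, and write $o(1)$ for quantities that tend to zero uniformly in $t$. In this situation $x(t)=z+o(1)$ and $d_G(\gamma(t))=o(1)$. Put $m(t):=\mu([t,b])$. Then (12), (13) and (H1) give
$$\Xi(t)\cdot\dot x(t)\le-\delta\,m(t)+o(1)\quad\text{a.e.}\tag{15}$$
The functions $m$ and $\Xi$ are continuous from the left. For $u\in(0,1]$, let $t(u)$ be the largest time at which $m\ge u$. This time belongs to $\operatorname{supp}\mu$.

**Step 2. Three local estimates.** The first concerns the left end-point.

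**Lemma 5.2.** *Let $A$ be of convex type at $z\in E$. Suppose that no vector in $N_A(z)\cap(-N_E(z))$ is the sum of two linearly independent vectors of $N_A(z)$. Then there are $r,K>0$ such that, for every $r$-arc $\hat x$ with $\hat x(a)\in E$, some $F$-trajectory $x$ on $[a,b]$ satisfies*
$$x(a)\in E,\qquad\max h(x)\le0,\qquad\|x-\hat x\|\le K\max h^+(\hat x).$$

*Proof.* Suppose that the assertion fails for $r=k^{-2}$ and $K=k$, for every $k$. Apply Lemma 5.1 with $\tilde h=h$, $E'=E$ and $\beta=0$. Along a subsequence, the images of the measures $\mu$ under $\gamma$ converge weakly to a probability measure $\pi$ on $G$. Its barycenter $\xi\in G$ is the limit of $\Xi(a)$. By (14), $-\xi\in N_E(z)$.

For every Borel set $Y\subset G$, the vectors $\int_Y\gamma\,d\pi$ and $\int_{G\setminus Y}\gamma\,d\pi$ lie in $N_A(z)$ and have sum $\xi\neq0$. By hypothesis they are multiples of $\xi$. Hence $\pi$ is concentrated on
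$$G_\xi:=G\cap\mathbb R\xi=[\theta_0,\theta_1]\,\xi,\qquad0<\theta_0\le\theta_1,$$
and $\int d_{G_\xi}(\gamma)\,d\mu\to0$.

Put $t_*=t(1/2)$. For $t\le t_*$, the vector $\Xi(t)$ is within $o(1)$ of $[\theta_0/2,\theta_1]\,\xi$. So, for large $k$, (15) gives
$$\xi\cdot\dot x(t)\le-\delta/(3\theta_1)\quad\text{a.e. on }[a,t_*].$$
Since $\mu([a,t_*])\ge1/2$, we can choose $t'\in[a,t_*]\cap\operatorname{supp}\mu$ with $\gamma(t')\in\partial^Ch(x(t'))$ and $d_{G_\xi}(\gamma(t'))=o(1)$. We have $h(x(a))\le0<h(x(t'))$, and so $t'>a$. By (11),
$$0<h(x(t'))-h(x(a))\le\gamma(t')\cdot(x(t')-x(a))+o(1)(t'-a)\le\Big(-\frac{\theta_0\delta}{3\theta_1}+o(1)\Big)(t'-a).$$
This is impossible for large $k$. □

At a re-entrant edge the normals lie near a segment. The next proof shows that the normal along a trajectory stays away from its own running average. On a segment it must then stay on one side of that average, and this limits the growth of the multiplier.

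**Lemma 5.3.** *Let $A$ be of edge type at $z$. There are $r,K>0$ such that, for every $r$-arc $\hat x$ and every $\eta>0$, some $F$-trajectory $x$ on $[a,b]$ satisfies*
$$x(a)=\hat x(a),\qquad\max h(x)\le h^+(\hat x(a))+\eta,\qquad\|x-\hat x\|\le K\max h^+(\hat x).$$

*Proof.* Suppose that, for every $k$, the assertion fails for $r=k^{-2}$, $K=k$ and some $\hat x$ and $\eta$. Let $\tilde\psi$ be a mollification of $\psi$, of radius at most $1/k$, such that $\tilde h:=\tilde\psi\circ\Phi$ satisfies $|\tilde h-h|\le\eta/2$. The function $\tilde\psi$ is concave. So $\tilde h$ is $C^1$ and satisfies (11) with the sign $-$, uniformly in $k$. Its gradient at $x$ approaches $G$ as $x\to z$ and $k\to\infty$.

Put $\beta=h^+(\hat x(a))+\eta/2$ and $E'=\{\hat x(a)\}$. Then $\max\tilde h(\hat x)-\beta\le\max h^+(\hat x)$, and $\tilde h\le\beta$ implies $h\le h^+(\hat x(a))+\eta$. So Lemma 5.1 applies. The function $\gamma(t)=\nabla\tilde h(x(t))$ is now continuous on $[a,b]$. Also $a\notin\operatorname{supp}\mu$, because $\tilde h(x(a))\le\beta$.

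Put $c=\delta/(3M)$, and fix $m_0\in(0,1)$ with $c\log(1/m_0)>2\Lambda$. Let $t_*=t(m_0)>a$. On $[a,t_*]$ define the running average $\xi(t)=\Xi(t)/m(t)$. It is within $o(1)$ of $G$. For large $k$, (15) gives
$$\xi(t)\cdot\dot x(t)\le-\tfrac34\delta\quad\text{a.e. on }[a,t_*].\tag{16}$$
We claim that
$$|\gamma(t)-\xi(t)|\ge\delta/(2M)\quad\text{for every }t\in(a,t_*].\tag{17}$$

Suppose first that $t\notin\operatorname{supp}\mu$, and let $t'\in(t,t_*]$ be the next point of the support. Then $\xi$ is constant on $[t,t']$. Since $\tilde h(x(\cdot))$ is maximal at $t'$, inequality (11) gives
$$\gamma(t)\cdot(x(t')-x(t))\ge-o(1)(t'-t).$$
By (16), $\xi(t)\cdot(x(t')-x(t))\le-\frac34\delta(t'-t)$. Subtracting, and using $|\dot x|\le M$, we obtain (17).

Suppose next that $t\in\operatorname{supp}\mu$, and let $t'\uparrow t$ with $k$ fixed. Maximality at $t$ gives $\gamma(t)\cdot(x(t)-x(t'))\ge-o(t-t')$. The left continuity of $\xi$ and (16) give $\xi(t)\cdot(x(t)-x(t'))\le-\frac34\delta(t-t')+o(t-t')$. Again (17) follows.

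If $G$ is a point, (17) is already a contradiction. Otherwise let $\ell$ be a unit vector parallel to $G$, and put $\Delta(t)=\ell\cdot(\gamma(t)-\xi(t))$. Both $\gamma(t)$ and $\xi(t)$ are within $o(1)$ of $G$, so $|\Delta|\ge c$ on $(a,t_*]$ for large $k$. The function
$$m(t)\Delta(t)=\int_{[t,b]}\ell\cdot(\gamma(t)-\gamma(t'))\,d\mu(t')$$
is continuous, because the integrand is continuous and vanishes at $t'=t$. Therefore $\Delta$ has constant sign on $(a,t_*]$. Changing the sign of $\ell$ if necessary, we have $\Delta\ge c$ there.

Put $\chi(u)=\ell\cdot\gamma(t(u))$ and $X(u)=\int_0^u\chi$. Since $t(u)\ge t$ if and only if $u\le m(t)$, the map $t(\cdot)$ carries Lebesgue measure on $(0,m(t)]$ to the restriction of $\mu$ to $[t,b]$. Let $u\in[m_0,1]$ and $t=t(u)\in(a,t_*]$. Then $\chi$ is constant on $[u,m(t)]$, so
$$u\chi(u)-X(u)=\int_0^{m(t)}(\chi(u)-\chi(u'))\,du'=m(t)\Delta(t)\ge cu.$$
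Thus $(X(u)/u)'\ge c/u$ a.e. on $[m_0,1]$. Since $|X(u)/u|\le\Lambda$, integration gives $c\log(1/m_0)\le2\Lambda$. This contradicts the choice of $m_0$. □

**Lemma 5.4.** *Let $A$ be of convex type at $z$. There is $r>0$ such that, for each $\tau>0$, some $K>0$ has the following property. Let $\eta>0$, and let $\hat x$ be an $r$-arc on $[a,b]$, with $b\ge a+\tau$, such that*
$$h(\hat x)\le\eta\ \text{ on }[a,a+\tau],\qquad\varepsilon:=\max h^+(\hat x)\le\delta\tau/4.$$
*Then some $F$-trajectory $x$ on $[a,b]$ satisfies $x(a)=\hat x(a)$, $\max h(x)\le2\eta$ and $\|x-\hat x\|\le K\varepsilon$.*

*Proof.* We may assume $\varepsilon>0$. Put
$$\alpha=\frac{4\varepsilon}{\delta\tau}\le1,\qquad w(t)=\hat x(a)+\int_a^tv,\qquad y=(1-\alpha)\hat x+\alpha w.$$
These arcs lie in $z+(1+2M)r\mathbb B$. For small $r$, (11) and (12) give $h(w(t))\le\eta-\frac34\delta(t-a)$. Applying (11) at the point $y(t)$, and using $|w(t)-\hat x(t)|\le2M(t-a)$, we also get
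$$h(y(t))\le(1-\alpha)h(\hat x(t))+\alpha h(w(t))+\tfrac14\alpha\delta(t-a).$$
For $t\le a+\tau$ we have $h(\hat x(t))\le\eta$. For $t\ge a+\tau$ we have $h(\hat x(t))\le\varepsilon\le\frac14\alpha\delta(t-a)$. In both cases,
$$h(y(t))\le\eta-\tfrac14\alpha\delta(t-a).\tag{18}$$

To pass from $y$ to an $F$-trajectory, consider the $2k_F$-Lipschitz multifunction
$$\tilde F(t,x)=\{(u,|u-\dot{\hat x}(t)|):u\in F(t,x)\}.$$
Choose a measurable $l(t)\in[0,2M]$ with $(v(t),l(t))\in\operatorname{co}\tilde F(t,z)$. The distance of
$$(\dot y,\alpha l)=(1-\alpha)(\dot{\hat x},0)+\alpha(v,l)$$
from $\operatorname{co}\tilde F(t,y(t))$ is at most $2k_F(|y-\hat x|+\alpha|y-z|)\le C\alpha r$. Here and below, $C$ depends only on $M$, $k_F$ and $T-S$. Apply Filippov's theorem to $\operatorname{co}\tilde F$, and then the relaxation theorem. For any $\eta'>0$ we obtain an $F$-trajectory $x$ from $\hat x(a)$ with
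$$|x(t)-y(t)|\le C\alpha r(t-a)+\eta',\qquad\int_a^b|\dot x-\dot{\hat x}|\le C\alpha+\eta'.$$
Take $r$ with $\Lambda Cr\le\delta/4$, and $\eta'=\min\{\eta/\Lambda,\alpha\}$. The lemma now follows from (18). □

**Step 3. Joining the local estimates.** Let $\mathcal S$ be the set of $F$-trajectories on $[S,T]$ that start in $E$. For $b\in(S,T]$, consider the following property.

> $(\Pi_b)$ There are $K,\theta>0$ such that, for every $\hat x\in\mathcal S$ with $\|\hat x-\bar x\|_\infty\le\theta$ and every $\eta>0$, some $x\in\mathcal S$ satisfies $\|x-\hat x\|\le K\rho(\hat x)$ and $d_A(x(t))\le\eta$ on $[S,b]$.

Two observations will be used. First, $\rho(\hat x)\le\theta$, so reducing $\theta$ keeps all the arcs below as close to $\bar x$ as we wish. Second, by Filippov's theorem, a trajectory that has been modified up to time $b$ can be continued to $[b,T]$, with the $W^{1,1}$ size of the modification increased by at most a fixed factor.

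Property $(\Pi_b)$ holds for some $b>S$. This is trivial if $\bar x(S)\in\operatorname{int}A$. Otherwise it follows from (H4), (H5), (10) and Lemma 5.2 or Lemma 5.3.

Let $s$ be the supremum of the times $b$ for which $(\Pi_b)$ holds. Take a small $\tau>0$, and put $a=s-2\tau>S$ and $b=\min\{s+\tau,T\}$. Given $\hat x$ and $\eta$, let $x^1$ be the trajectory provided by $(\Pi_{s-\tau})$. If $\bar x(s)\in\operatorname{int}A$, then $x^1$ lies in $A$ on $[a,b]$ when $\tau$ and $\theta$ are small, and $(\Pi_b)$ follows.

If $\bar x(s)\in\partial A$, take $r$ from Lemma 5.3 or Lemma 5.4, according to the type of $A$ at $\bar x(s)$. Choose first $\tau$, and then $\theta$, so small that $x^1$ is an $r$-arc on $[a,b]$ and, by (10),
$$h(x^1)\le\Lambda\eta\ \text{ on }[a,a+\tau],\qquad h(x^1)\le\Lambda(1+K)\rho(\hat x)\le\delta\tau/4\ \text{ on }[a,b].$$
The lemma replaces $x^1$ on $[a,b]$ by a trajectory that has the same value at $a$ and satisfies $h\le2\Lambda\eta$, and hence $d_A\le2\Lambda^2\eta$. The size of this modification is at most a constant times $\rho(\hat x)$, and the constant does not depend on $\eta$. Continuing the new trajectory to time $T$, we again obtain $(\Pi_b)$. By the definition of $s$ we must have $b=T$, so $(\Pi_T)$ holds.

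Finally, let $K$ and $\theta$ be as in $(\Pi_T)$, and let $\hat x\in\mathcal S$ satisfy $\|\hat x-\bar x\|_\infty\le\theta/(1+2K)$ and $\rho(\hat x)>0$. Starting from $x^0=\hat x$, repeated use of $(\Pi_T)$ gives $x^j\in\mathcal S$ with
$$\rho(x^j)\le2^{-j}\rho(\hat x),\qquad\|x^{j+1}-x^j\|\le2^{-j}K\rho(\hat x).$$
All these arcs stay within distance $\theta$ of $\bar x$, so the iteration is legitimate. They converge in $W^{1,1}$ to a feasible trajectory $x$ with $\|x-\hat x\|\le2K\rho(\hat x)$. □

## 6. An example

For a conical obstacle in $\mathbb R^3$, a minimizer without normal multipliers can be written down explicitly. Identify $\mathbb R^2$ with $\mathbb C$, keeping the real scalar product, and write $x=(y,x_3)$. Consider the tracking problem

$$\begin{cases}\text{Minimize } |y(0)|+\displaystyle\int_{-1}^0\big|\dot y(t)+(1+\tfrac9{10}i)\,e^{i\log|t|}\big|^2dt\\ \text{subject to }\ \dot x(t)\in[-2,2]^2\times[-1,1]\ \text{ a.e.},\\ x(t)\in A:=\{x:x_3\ge-|y|\}\ \text{ for all }t,\\ x(-1)=(1,0,-1).\end{cases}$$

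The inward pointing condition holds everywhere, and $\partial A$ is smooth near the initial state. So, after a cut-off of the Lagrangian at large velocities, every hypothesis of [5, Theorem 2.1] holds except the convexity of $A$.

Put $r=-t$ and $\vartheta(r)=e^{i\log r}$. We claim that the spiral $\bar x(t)=(r\vartheta(r),t)$ is a global minimizer. It is feasible, since $|\dot{\bar y}|=\sqrt2$. Let $x$ be any feasible trajectory, and put
$$w(r)=y(-r)-r\vartheta(r),\qquad V(r)=\int_0^r|w'|,\qquad Q=\int_0^1|w'|^2.$$
Expanding the square gives
$$J(x)-J(\bar x)=|w(0)|+Q+\frac15\int_0^1i\vartheta\cdot w'\,dr.$$
If $|w(0)|>1$, this is positive, because the integral is at least $-\sqrt Q$.

Otherwise, take $\epsilon\in(0,1]$ with $\epsilon\ge|w(0)|$. Since $x_3(t)\le t$, the state constraint gives $|y(-r)|\ge r$. Therefore
$$\vartheta\cdot w\ge-\frac{|w|^2}{2r}\ge-\frac{\epsilon^2+V^2}{r}.$$
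We have $(i\vartheta)'=-\vartheta/r$ and $w(1)=0$. Integration by parts on $[\epsilon,1]$ and Hardy's inequality give
$$\int_0^1i\vartheta\cdot w'\,dr\ge-V(\epsilon)-|w(\epsilon)|-\int_\epsilon^1\frac{\epsilon^2+V^2}{r^2}\,dr\ge-2\epsilon-2\sqrt{\epsilon Q}-4Q\ge-3\epsilon-5Q.$$
Letting $\epsilon$ decrease to $|w(0)|$, we conclude that $J(x)\ge J(\bar x)$.

Condition (3) would force the first two components of $q(t)$ to equal $-\frac i5e^{i\log|t|}$ almost everywhere. This function has infinite variation, so $\bar x$ is not normal.

By Corollary 2.5(ii), minimizers without normal multipliers also occur at the vertices of a cubical obstacle, for suitable dynamics and cost. They cannot occur under (H3) when the obstacle is a solid circular cylinder of finite length, despite its sharp rims. If instead the state is confined to a cube, Corollary 2.5(iii) shows that (H3) guarantees normality when $E_0$ is a facet, even for a minimizer that starts at a vertex. It does not guarantee normality when $E_0$ is an edge.
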